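\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\HTC}{\ensuremath{\mathrm{HT}_c}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\Sat}{\mathcal{S}}
\newcommand{\AT}{\mathfrak{T}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\df}{\mathit{def}}
\newcommand{\der}{\mathit{der}}
\newcommand{\first}{\mathit{first}}
\newcommand{\true}{\mathbf{t}}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\clingo}{\texttt{clingo}}

\title{The Exact Number of Auxiliary Atoms in Modular Translations\\ of Hybrid ASP into Here-and-There with Constraints}
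\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory reasoning framework of \clingo\ has been embedded into the logic of Here-and-There with constraints for normal programs over consistent, compositional theories, provided that founded theory atoms occur only as rule heads.
We determine the cost of lifting this proviso.
Our programs are sets of arbitrary formulas, in which a designated set of founded atoms may occur anywhere.
The theory only needs variable assignments that witness its solutions.
Consistent, compositional theories have them, and every abstract theory with a solution can be given them.
We define a number $m$ by counting the ways in which the designated atoms can cover the variables of a witness.
We then prove that a modular translation with $k$ auxiliary propositional atoms that preserves answer sets exists if and only if $m\le 2^k$.
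The lower bound already holds for normal programs.
The upper bound is attained by a one-to-one translation that proceeds atom by atom; its formulas may be exponential in the number of theory atoms, and infinitary for infinite theories.
For $k=0$, the known translation works whenever any modular one does.
We also give a translation of linear size, which may use more auxiliary atoms.
\end{abstract}

\section{Introduction}\label{sec:intro}

Hybrid solvers for Answer Set Programming (ASP), such as \texttt{clingcon}, \clingo[DL] and \clingo[LP], let a program mention constraints from an external theory.
They share a semantics that is given by a program transformation \citep{gebser16,janhunen17}.
It distinguishes \emph{external} theory atoms, whose truth is decided by the theory, from \emph{founded} ones, which have to be derived by the program.
\citet{cfsw21} showed that this transformation can be replaced by a translation $\tau$ into the logic of Here-and-There with constraints (\HTC; \citealp{ckos16}).
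Under $\tau$, each theory atom becomes the constraint that it stands for, and no auxiliary atoms are introduced.
Their main theorem says that $\tau$ preserves stable models under the following assumptions:
the theory is consistent and compositional, the external atoms are closed under complement, the program is normal, external atoms occur only in bodies, and founded atoms occur only in heads.

The last assumption is the essential one, and it remains in the later treatment by \citet{cfsw25}.
It excludes, for instance, the mode of \clingo[LP] in which all theory atoms are founded and may occur anywhere.
To see the difficulty, suppose that both constraints in the program
\begin{equation}\label{eq:ex}
  x\ge 1\ \leftarrow \qquad\qquad a\ \leftarrow\ x\ge 0
\end{equation}
are founded.
No rule derives the atom $x\ge0$, so $a$ is false under the transformation.
In \HTC, however, $x\ge1$ entails $x\ge0$, and $a$ becomes true.
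One may hope to repair this with a better translation or, failing that, with a few auxiliary atoms.

We determine exactly how many are needed.
Fix a theory, its external atoms and a set $\G$ of founded atoms that may occur anywhere in a formula; other founded atoms occur only as heads.
The theory must come with a structure of witnesses that we call \emph{adequate}, which can be supplied for every abstract theory that has a solution.
With these data we associate a combinatorial quantity, the \emph{ambiguity} $m$.
Our main result is that a modular translation with $k$ auxiliary propositional atoms can preserve answer sets if and only if $m\le2^k$.
If it can, then so can a translation that merely substitutes a formula for each atom, covers arbitrary formulas, and is one-to-one.
For $\G=\emptyset$ we have $m\le 1$, and we recover the theorem of \citet{cfsw21} without its other assumptions.
More generally, $\tau$ itself works exactly when $m\le1$, and otherwise every modular translation needs auxiliary variables.

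The optimal translation can be large, so we also give one of linear size and identify exactly which atoms it has to mark.
When all founded atoms may occur anywhere, this translation also characterizes strong equivalence.
Finally, for finite $\G$ and disjunctive programs, we determine the least number of auxiliary variables when these may take arbitrary values.
All proofs are in the appendix.

\section{Background}\label{sec:background}

We fix disjoint sets $\A$ of \emph{regular atoms} and $\T$ of \emph{theory atoms}.
Formulas are built from atoms by implication and by conjunctions and disjunctions of arbitrary sets of formulas \citep{trus12}.
We write $\top$ and $\bot$ for the empty conjunction and disjunction, and $\neg\varphi$ for $\varphi\to\bot$.
A \emph{program} is a set of formulas.
It is \emph{normal} if it consists of rules $b_0\leftarrow b_1,\dots,b_n,\neg b_{n+1},\dots,\neg b_l$, read as implications, where $b_0$ is an atom or $\bot$.
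It is \emph{disjunctive} if $b_0$ may also be a finite disjunction of atoms.
We identify an atom $b$ with the fact $\top\to b$.

For sets $Y\subseteq X$ of atoms, $\tup{Y,X}\models b$ means $b\in Y$.
Conjunction and disjunction are read as usual, and $\tup{Y,X}\models\varphi\to\psi$ holds if, for both $Y'\in\{Y,X\}$, $\tup{Y',X}\models\varphi$ implies $\tup{Y',X}\models\psi$.
We write $X\models\varphi$ for $\tup{X,X}\models\varphi$.
A set $X$ is a \emph{stable model} of $P$ if $X\models P$ and no $Y\subsetneq X$ satisfies $\tup{Y,X}\models P$ \citep{pearce97}.

The next notions are those of \citet{cfsw21}.
An \emph{abstract theory} $\AT=\tup{\T,\Sat,\widehat{\cdot}\,}$ consists of a family $\Sat\subseteq2^\T$ of satisfiable sets and an involution $\widehat{\cdot}$ on $\T$, the complement.
It is \emph{consistent} if no member of $\Sat$ contains an atom together with its complement.
We fix an arbitrary set $\E\subseteq\T$ of \emph{external} atoms and call the atoms in $\F=\T\setminus\E$ \emph{founded}.
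A \emph{solution} is a set $S\in\Sat$ with $S\cup\{\widehat s\mid s\in\E\setminus S\}\in\Sat$.
A set $X\subseteq\A\cup\T$ is a \emph{$\tup{\AT,\E}$-stable model} of $P$ if, for some solution $S$, it is a stable model of
\begin{equation}\label{eq:trans}
  P\ \cup\ (S\cap\E)\ \cup\ \{\neg s\mid s\in\T\setminus S\}.
\end{equation}
\citet{cfsw21} add $\neg s$ only for founded atoms.
This makes no difference for their programs, which have no external atoms in heads.
For normal programs with such heads, \eqref{eq:trans} agrees with the definition used by \citet{cfsw25}.

A \emph{structure} for $\AT$ provides a set of \emph{theory variables} with a non-empty domain.
It gives each $s\in\T$ a set $\vars(s)=\vars(\widehat s)$ of variables and a set $\den s$ of total assignments, membership in which depends only on the values on $\vars(s)$.
We assume that each theory variable belongs to some $\vars(s)$.
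For $X\subseteq\A\cup\T$, we put $\vars(X)=\bigcup_{s\in X\cap\T}\vars(s)$.
The theory is \emph{compositional} if $\Sat=\{S\subseteq\T\mid\bigcap_{s\in S}\den s\ne\emptyset\}$.

In \HTC, a \emph{valuation} $v$ is a partial function from variables to values, with domain $\dom(v)$.
Each \emph{constraint atom} is satisfied by a set of valuations that is closed under extension.
An interpretation is a pair $\tup{h,t}$ of valuations with $h\subseteq t$, and it satisfies a constraint atom if $h$ does.
Connectives are treated as above.
A valuation $t$ is an \emph{equilibrium model} of a set $\Gamma$ of formulas if $t\models\Gamma$ and no $h\subsetneq t$ satisfies $\tup{h,t}\models\Gamma$.
In both logics satisfaction is \emph{persistent}: $\tup{h,t}\models\varphi$ implies $t\models\varphi$.
Consequently, $\tup{h,t}\models\neg\varphi$ iff $t\not\models\varphi$.

Our translations use the following constraint atoms.
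For a theory atom $s$, the atom $\tau(s)$ holds in $v$ if $v$ is defined on $\vars(s)$ and agrees there with a member of $\den s$.
For $a\in\A$, there is a variable $p_a$ with range $\{\true\}$, and $\tau(a)$ is the atom $p_a=\true$, abbreviated $p_a$.
The atom $\df(x)$ says that $x$ has a value in its range, and $x=d$ says that it has the value $d$ from its range.
Erasing values that lie outside the range of their variable affects none of these atoms.
Such values therefore never occur in the equilibrium models of our translations, and we disregard them.

\section{Logical Characterization of Unrestricted Hybrid Programs}\label{sec:main}

We first isolate what a translation needs from the theory.
We then state the main result and describe the two translations behind it.

\subsection{Adequate structures}

Call a set $X\subseteq\A\cup\T$ \emph{certified} if some solution $S$ satisfies $X\cap\T\subseteq S$ and $X\cap\E=S\cap\E$.
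We extend a structure by a \emph{refutation} $\bar s$ for each external atom $s$.
This is an expression with variables $\vars(\bar s)=\vars(s)$ and a denotation $\den{\bar s}$ that depends only on them and is disjoint from $\den s$.
It need not belong to $\T$, and $\tau(\bar s)$ is defined like $\tau(s)$.
A \emph{witness} of $X$ is a valuation $v$ such that
\[
  \dom(v)=\vars(\E\cup X),\qquad
  v\models\tau(s)\ \text{ for } s\in X\cap\T,\qquad
  v\models\tau(\bar s)\ \text{ for } s\in\E\setminus X .
\]
The structure is \emph{adequate} if the certified sets are exactly those that have a witness.

\begin{proposition}\label{prop:adequate}
Let $\E\subseteq\T$ be arbitrary.
\begin{enumerate}
\item The structure of a consistent, compositional theory is adequate, with $\bar s=\widehat s$.
\item Every abstract theory that has a solution has an adequate structure.
\end{enumerate}
\end{proposition}

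If there is no solution, then no program has a $\tup{\AT,\E}$-stable model, so the second item covers all cases of interest.
From now on we fix $\AT$, $\E$ and an adequate structure.

An \emph{answer} of $P$ is a pair $(X,v)$ of a $\tup{\AT,\E}$-stable model and one of its witnesses.
By adequacy, every $\tup{\AT,\E}$-stable model is part of an answer.
Solvers display only the regular atoms and the witness.
Accordingly, the \emph{answer set} of $(X,v)$ is the valuation $v\cup\{p_a\mapsto\true\mid a\in X\cap\A\}$.

\subsection{Translations and ambiguity}

We partition $\F$ into a set $\G$ of \emph{unrestricted} atoms and a set $\Hd$ of \emph{head-only} atoms.
A \emph{$\G$-program} is a set of formulas, each of which either contains no atom from $\Hd$, or has the form $\varphi\to s$ where $s\in\Hd$ and $\varphi$ contains no atom from $\Hd$.
The programs of \citet{cfsw21} are $\emptyset$-programs, and every program is an $\F$-program.

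A translation $\mu$ into \HTC\ is \emph{modular} if $\mu(P)=\Gamma\cup\bigcup_{\varphi\in P}\mu_\varphi$, where the sets of formulas $\Gamma$ and $\mu_\varphi$ do not depend on $P$.
They may depend on the theory, its structure, $\E$ and $\G$, and may use any constraint atoms.
The translation is \emph{direct} if, moreover, $\mu_\varphi=\{\theta(\varphi)\}$ for a fixed substitution $\theta$ of formulas for atoms.
The theory variables and the $p_a$ for $a\in\A$ are \emph{visible}, and all other variables are \emph{auxiliary}.
An auxiliary variable is an \emph{auxiliary atom} if it takes no value other than $\true$ in the equilibrium models of translated programs.
When we speak of a translation with $k$ auxiliary atoms, we mean that it has no further auxiliary variables.

We say that $\mu$ is \emph{correct} for $P$ if the restrictions of the equilibrium models of $\mu(P)$ to the visible variables are exactly the answer sets of $P$.
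It is \emph{faithful} for $P$ if there is a bijection from the answers of $P$ to the equilibrium models of $\mu(P)$ that maps each answer to a valuation whose visible part is its answer set.
The translation of \citet{cfsw21}, written with refutations, is the direct translation
\[
  \tau(P)=\{\tau(\varphi)\mid\varphi\in P\}\ \cup\ \{\tau(s)\vee\tau(\bar s)\mid s\in\E\}.
\]

The trouble with program~\eqref{eq:ex} is that the witness $x\mapsto1$ does not reveal which founded atoms were derived.
We measure this as follows.
A \emph{cover} of a certified set $W\subseteq\T$ is a set $Z\subseteq W\cap\G$ such that
\[
  \vars\bigl(\E\cup Z\cup(W\cap\Hd)\bigr)=\vars(\E\cup W).
\]
The \emph{ambiguity} $m\in\mathbb N\cup\{\infty\}$ is the supremum, over all certified $W\subseteq\T$, of the number of covers of~$W$.
For example, let $\E=\emptyset$ and let both constraints of \eqref{eq:ex} belong to $\G$.
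Then $W=\{x\ge1,\,x\ge0\}$ has three covers, namely its non-empty subsets.

\begin{theorem}[Main Result]\label{thm:main}
Let $\AT$ be an abstract theory, with any set $\E$ of external atoms and an adequate structure.
Let $\G\subseteq\F$ have ambiguity $m$, and let $k\in\mathbb N$.
The following statements are equivalent.
\begin{enumerate}
\item $m\le2^k$.
\item Some direct translation with $k$ auxiliary atoms is faithful for all $\G$-programs.
\item Some modular translation with $k$ auxiliary atoms is correct for all normal $\G$-programs.
\end{enumerate}
For $k=0$, they hold iff $\tau$ is faithful for all $\G$-programs.
If there are finitely many theory atoms and theory variables, the translation in~2 can be chosen with one finite axiom and a finite formula for each atom.
\end{theorem}

Thus, for $1\le m<\infty$, the least number of auxiliary atoms is $\lceil\log_2m\rceil$.
The lower bound does not depend on the way in which the head-only restriction is relaxed.
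Positive bodies, negative bodies and disjunctive heads each force the full cost.

\begin{proposition}\label{prop:lower}
Fix one of the following three kinds of rules, where $a$ is a fixed regular atom:
\[
  \text{\rm(a)}\ \ \bot\leftarrow s\ \ (s\in\G);\qquad
  \text{\rm(b)}\ \ \bot\leftarrow\neg s\ \ (s\in\G);\qquad
  \text{\rm(c)}\ \ a\vee\textstyle\bigvee Z\ \ (Z\subseteq\G).
\]
Suppose that a modular translation with $k$ auxiliary atoms is correct for all programs that consist of facts from $\F$ and rules of this kind.
Then $m\le2^k$.
\end{proposition}

\subsection{A translation of linear size}

For $K\subseteq\G$, take a new auxiliary atom $p_s$ for each $s\in K$.
Put $\theta_K(s)=\tau(s)\wedge p_s$ for $s\in K$, and $\theta_K(b)=\tau(b)$ for all other atoms.
Let
\[
  \tau_K(P)=\{\theta_K(\varphi)\mid\varphi\in P\}\ \cup\ \{\tau(s)\vee\tau(\bar s)\mid s\in\E\},
\]
so that $\tau_\emptyset=\tau$.
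Call $s\in\G$ \emph{shadowed} if some certified $W\subseteq\T$ with $s\in W$ satisfies
$\vars(s)\subseteq\vars(\E\cup(W\setminus\{s\}))$.

\begin{theorem}\label{thm:linear}
The translation $\tau_K$ is faithful for all $\G$-programs iff $K$ contains every shadowed atom.
In that case, an equilibrium model $t$ of $\tau_K(P)$ corresponds to the $\tup{\AT,\E}$-stable model
\begin{equation}\label{eq:decode}
  \{b\in\A\cup\E\cup\G\mid t\models\theta_K(b)\}\ \cup\ \{s\in\Hd\mid(\varphi\to s)\in P,\ t\models\theta_K(\varphi)\}.
\end{equation}
\end{theorem}

For $\G=K=\emptyset$, \eqref{eq:decode} is the correspondence in the main theorem of \citet{cfsw21}.
That theorem therefore follows from Proposition~\ref{prop:adequate}(1) and Theorem~\ref{thm:linear}.
The choice $K=\G$ always works and requires no reasoning about the theory.

Let $\G=\F$, so that all programs are admitted.
Call $P$ and $Q$ \emph{strongly equivalent} if $P\cup R$ and $Q\cup R$ have the same answer sets for every program $R$, with $\E$ held fixed.

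\begin{corollary}\label{cor:se}
Let $\G=\F$ and let $K$ contain every shadowed atom.
Then $P$ and $Q$ are strongly equivalent iff $\tau_K(P)$ and $\tau_K(Q)$ are satisfied by the same \HTC-interpretations.
\end{corollary}

\subsection{An optimal translation}\label{sec:optimal}

To reach the lower bound, the auxiliary atoms must do two jobs at once.
In the valuation $t$, they have to identify a cover $Z$, and this may use up all $2^k$ of their truth assignments.
In the valuations $h\subseteq t$, every subset of $Z$ has to be represented, so that minimality can be tested.
For the second job, each atom of $Z$ receives a \emph{flag}, a variable defined in $t$ whose presence in $h$ stands for the truth of that atom.
Theory variables can serve as flags too.

A \emph{cell} is a pair $\omega=(W,Z)$ of a certified set $W\subseteq\T$ and one of its covers.
Given some auxiliary variables, a \emph{flag scheme} assigns to each cell
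\begin{itemize}
\item a valuation $c_\omega$ of the auxiliary variables, such that different covers of the same $W$ receive different valuations, and
\item an injection $f_\omega\colon Z\to\vars(\E\cup Z)\cup\dom(c_\omega)$.
\end{itemize}
For such a scheme, put
\[
  L_\omega=\bigl(\vars(\E\cup Z)\cup\dom(c_\omega)\bigr)\setminus f_\omega(Z),
  \qquad
  U_\omega=\vars(\E\cup W)\setminus\vars(\E\cup Z).
\]
The variables in $U_\omega$ are those that only head-only atoms can justify.
Let $\chi_\omega$ be the conjunction of the following formulas:
\begin{itemize}
\item $\neg\neg\tau(s)$ for $s\in W$, \ $\neg\tau(s)$ for $s\in\T\setminus W$, \ and $\neg\neg\tau(\bar s)$ for $s\in\E\setminus W$;
\item $\neg\df(x)$ for every theory variable $x\notin\vars(\E\cup W)$;
\item $\neg\neg(q=c_\omega(q))$ for $q\in\dom(c_\omega)$, \ and $\neg\df(q)$ for all other auxiliary variables $q$.
\end{itemize}
The direct translation of the scheme has the single axiom
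\begin{equation}\label{eq:axiom}
  \bigvee_\omega\Bigl(\chi_\omega\wedge\bigwedge_{x\in L_\omega}\df(x)\Bigr).
\end{equation}
It substitutes $\theta(a)=p_a$ for $a\in\A$, $\theta(s)=\neg\neg\tau(s)$ for $s\in\E$, and
\begin{align*}
  \theta(s)&=\bigvee_{\omega=(W,Z),\ s\in Z}\bigl(\chi_\omega\wedge\df(f_\omega(s))\bigr)&&\text{for } s\in\G,\\
  \theta(s)&=\bigvee_{\omega=(W,Z),\ s\in W}\Bigl(\chi_\omega\wedge\bigwedge_{x\in\vars(s)\cap U_\omega}\df(x)\Bigr)&&\text{for } s\in\Hd.
\end{align*}

\begin{proposition}\label{prop:flags}
The translation of any flag scheme is faithful for all $\G$-programs.
\end{proposition}

\begin{proposition}\label{prop:kraft}
If $m\le2^k$, then there is a flag scheme whose auxiliary variables are $k$ variables with range $\{\true\}$.
\end{proposition}

For the second proposition, we scan a cover in a fixed order and collect the atoms that contribute a new variable.
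These form its \emph{core}, and each of them uses such a variable as its flag.
The covers with a given core form a Boolean cube, and the cubes can be packed into $\{0,1\}^k$ without overlap.
The remaining atoms of a cover then use their own coordinates as flags.

As an illustration, let $\E=\emptyset$ and let $W\subseteq\G$ consist of $s_1=(x-y\le0)$, $s_2=(y-z\le0)$ and $s_3=(z-x\le0)$.
All three atoms are shadowed, but two auxiliary atoms $q_1,q_2$ suffice for the four covers of $W$:
\[
\begin{array}{llcl}
  \text{cover}&\text{core}&q_1q_2&\text{flags}\\\hline
  \{s_1,s_2\}&\{s_1,s_2\}&10&s_1\mapsto x,\ s_2\mapsto z\\
  \{s_1,s_2,s_3\}&\{s_1,s_2\}&11&s_1\mapsto x,\ s_2\mapsto z,\ s_3\mapsto q_2\\
  \{s_1,s_3\}&\{s_1,s_3\}&01&s_1\mapsto x,\ s_3\mapsto z\\
  \{s_2,s_3\}&\{s_2,s_3\}&00&s_2\mapsto y,\ s_3\mapsto x
\end{array}
\]

\HTC\ also admits auxiliary variables with many values.
One of these can name a cover, but it still provides only one flag.
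This leads to a different exact count.

\begin{theorem}\label{thm:many}
Let $\G$ be finite and $m>1$.
Let $k^*$ be the least integer $k\ge1$ such that
\[
  |W\cap\G|\ \le\ |\vars(\E\cup(W\cap\G))|+k\qquad\text{for every certified } W\subseteq\T .
\]
Some direct translation with $k^*$ auxiliary variables, each of finite range, is faithful for all $\G$-programs.
No modular translation with fewer auxiliary variables, whatever their ranges, is correct for all disjunctive $\G$-programs.
\end{theorem}

\section{Programs with Linear Constraints}\label{sec:linear}

Linear and difference constraints over the integers or reals form consistent, compositional theories, so our results apply with their usual structures.
In \texttt{clingcon} all theory atoms are external.
Hence $\G=\emptyset$, and $\tau$ is faithful for arbitrary formulas.
The situation changes when a founded constraint is placed in a body or in a disjunctive head.
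If it is satisfiable and all its variables occur in external atoms, then it is already shadowed.
By Proposition~\ref{prop:lower}, no modular translation for such a language can do without auxiliary variables.

The ambiguity specializes to a familiar quantity.
An \emph{edge cover} of a hypergraph is a set of edges whose union contains every vertex.

\begin{proposition}\label{prop:hyper}
Take a finite hypergraph without isolated vertices.
For each edge $e$, let $s_e$ be a linear constraint with $\vars(s_e)=e$ that is satisfied by the zero assignment.
Let $\G$ consist of the $s_e$, let $\Hd$ consist of their complements, and let $\E=\emptyset$.
Then $m$ is the number of edge covers.
\end{proposition}

For a cycle with $n\ge3$ edges, each carrying a constraint $x-y\le0$, the edge covers are the complements of the matchings.
Their number is the $n$th Lucas number.
So the optimum is about $0.694\,n$ auxiliary atoms, whereas $\tau_K$ needs $n$.
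The gap can be exponential.
For $n\ge3$, take as vertices the two-element subsets of $\{1,\dots,n\}$, and let the $i$th edge consist of those that contain $i$.
All $n$ atoms are shadowed, but an edge cover omits at most one edge.
Hence $m=n+1$, and the optimum is $\lceil\log_2(n+1)\rceil$.

For dense systems of difference constraints, on the other hand, the linear translation is within a factor of about two of the optimum.

\begin{proposition}\label{prop:dense}
Let $\AT$ be the theory of difference constraints over the integers, with any $\E$.
Let $\G$ consist of $n$ atoms $x-y\le c$, with $x$ and $y$ distinct, over $\nu$ variables in total.
If a modular translation with $k$ auxiliary atoms is correct for all normal $\G$-programs, then $k\ge n/2-\nu$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

The closest work is that of \citet{cfsw21} and its continuations \citep{cfsw23,cfsw25}.
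These take witnesses into account, and \citet{cfsw25} obtain a one-to-one correspondence for answer sets and a characterization of strong equivalence.
They allow external atoms in heads, but work with normal rules and exclude founded atoms from bodies.
Corollary~\ref{cor:se} is a counterpart of their characterization for programs without these restrictions.
The idea of pairing a theory atom with a propositional one appears in the appendix of \citet{cfsw21}, where it is applied to all theory atoms as a proof device.
Theorem~\ref{thm:linear} shows exactly which atoms need it in $\tau_K$.

The system \texttt{flingo} \citep{flingo26} does admit founded constraints in bodies.
Its semantics is defined directly in \HTC, however, and differs from transformation~\eqref{eq:trans}.
\citet{bound26} use a logic with ordered domains to capture the minimal witnesses of \clingo[DL], whose body atoms they treat as external.
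They also propose a new founded semantics in that logic.
We know of no earlier bound on the number of auxiliary atoms needed to express \eqref{eq:trans} in \HTC.

Several of our tools come from elsewhere.
The study of faithful and modular translations with hidden atoms follows \citet{janhunen06}.
Lemma~\ref{lem:base} is a variant of the lemma on explicit definitions of \citet{ferraris11}.
The contexts in the proof of Corollary~\ref{cor:se} are adapted from \citet{lpv01}, and the rules $r_Y$ in the proof of Theorem~\ref{thm:many} from the countermodel construction of \citet{cf07}.
Partitioning a set family into cubes by means of an ordering is in the spirit of \citet{crapo69}, and the cubes are packed by the inequality of \citet{kraft49}.

Among the assumptions of the original theorem, those on the theory turn out to be easy to remove (Proposition~\ref{prop:adequate}), although the structure that we give to an arbitrary theory is artificial.
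The position of founded atoms has a real cost, which Theorems~\ref{thm:main} and~\ref{thm:many} determine.
Two questions remain open.
Our optimal translation may be exponential in $|\T|$, and we do not know when the optimum can be reached with formulas of polynomial size.
Also, our lower bounds concern modular translations, and say nothing about those that inspect the whole program.

\appendix
\section{Proofs of results}

\subsection{Proof of Proposition~\ref{prop:adequate} and two lemmas}

\begin{proof}[Proof of Proposition~\ref{prop:adequate}]
Regular atoms play no role, so let $W\subseteq\T$.

\emph{First statement.}
By consistency $\{s,\widehat s\}\notin\Sat$, so $\den s\cap\den{\widehat s}=\emptyset$ by compositionality.
Let $W$ be certified by the solution $S$.
Some assignment satisfies all of $S\cup\{\widehat s\mid s\in\E\setminus S\}$.
As $W\subseteq S$ and $\E\setminus W=\E\setminus S$, its restriction to $\vars(\E\cup W)$ is a witness of $W$.
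Conversely, extend a witness of $W$ to a total assignment.
This shows that $W$ and $W\cup\{\widehat s\mid s\in\E\setminus W\}$ belong to $\Sat$.
So $W$ is itself a solution, and hence certified.

\emph{Second statement.}
Take a single variable $\sigma$ whose domain is the set of solutions.
Let $\vars(s)=\{\sigma\}$, let $\den s$ consist of the assignments $\sigma\mapsto S$ with $s\in S$, and let $\den{\bar s}$ consist of all others.
If $\E\cup W\neq\emptyset$, then $\sigma\mapsto S$ is a witness of $W$ iff $W\subseteq S$ and $S\cap(\E\setminus W)=\emptyset$, that is, iff $S$ certifies $W$.
If $\E\cup W=\emptyset$, then the empty valuation is a witness of $W$, and any solution certifies~$W$.
\end{proof}

\begin{lemma}\label{lem:subst}
Let $\theta$ substitute \HTC-formulas for the atoms of a set $B$, and let $\varphi$ be a formula over $B$.
Put $Y=\{b\in B\mid\tup{h,t}\models\theta(b)\}$ and $X=\{b\in B\mid t\models\theta(b)\}$.
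Then $Y\subseteq X$, and $\tup{h,t}\models\theta(\varphi)$ iff $\tup{Y,X}\models\varphi$.
\end{lemma}

\begin{proof}
The inclusion is persistence.
The equivalence follows by induction on $\varphi$, simultaneously for $\tup{h,t}$ and $\tup{t,t}$, because both logics have the same clauses for the connectives.
\end{proof}

For a $\G$-program $P$, let $P^-$ consist of its formulas without atoms from $\Hd$.
We refer to its other formulas as \emph{head rules}.
For $X\subseteq\A\cup\E\cup\G$, let
\[
  \der(X)=\{s\in\Hd\mid(\varphi\to s)\in P\text{ and }X\models\varphi\text{ for some }\varphi\}.
\]
We call $X$ a \emph{base} of $P$ if it is a stable model of $P^-\cup(X\cap\E)$.
This means that $X\models P^-$, and that $Y=X$ is the only set with $X\cap\E\subseteq Y\subseteq X$ and $\tup{Y,X}\models P^-$.

\begin{lemma}\label{lem:base}
The $\tup{\AT,\E}$-stable models of a $\G$-program $P$ are exactly the certified sets of the form $X\cup\der(X)$, where $X$ is a base of $P$.
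\end{lemma}

\begin{proof}
Adding $\neg s$ to a program just removes the stable models that contain $s$.
So $X'$ is a stable model of \eqref{eq:trans} iff it is a stable model of $P\cup(S\cap\E)$ and $X'\cap\T\subseteq S$.
These conditions imply $X'\cap\E=S\cap\E$.
Hence $X'$ is $\tup{\AT,\E}$-stable iff it is certified and is a stable model of $Q=P\cup(X'\cap\E)$.

Put $X=X'\setminus\Hd$ and let $Y'\subseteq X'$.
By persistence, $\tup{Y',X'}$ satisfies the head rules whenever $\der(X)\subseteq Y'$.
If $Y'\setminus\Hd=X$, this inclusion is also necessary.
The rest of $Q$ is $P^-\cup(X\cap\E)$, which holds in $\tup{Y',X'}$ iff it holds in $\tup{Y'\setminus\Hd,X}$.

Let $X'$ be a stable model of $Q$.
Then $\der(X)\subseteq X'$.
Every model $\tup{Y,X}$ of $P^-\cup(X\cap\E)$, including $\tup{X,X}$, gives a model $\tup{Y\cup\der(X),X'}$ of $Q$, so $Y\cup\der(X)=X'$.
Thus $X$ is a base and $X'=X\cup\der(X)$.
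Conversely, these two properties give $X'\models Q$.
Any model $\tup{Y',X'}$ of $Q$ then has $Y'\setminus\Hd=X$, hence $\der(X)\subseteq Y'$, and so $Y'=X'$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:linear} and Corollary~\ref{cor:se}}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{Necessity.}
Let $s\in\G\setminus K$ be shadowed by way of $W$, and let $v$ be a witness of $W$.
The program $P$ with the facts $(W\cap\F)\setminus\{s\}$ and the rule $\bot\leftarrow\neg s$ has no $\tup{\AT,\E}$-stable model.
However, $t=v\cup\{p_b\mapsto\true\mid b\in W\cap K\}$ satisfies $\tau_K(P)$.
If $\tup{h,t}\models\tau_K(P)$, then the axioms and the facts make $h$ defined on these $p_b$ and on $\vars(\E\cup(W\setminus\{s\}))$.
The latter set is $\dom(v)$, so $h=t$.
Thus $t$ is an equilibrium model, and $\tau_K$ is not even correct for $P$.

\emph{Sufficiency.}
Let $K$ contain all shadowed atoms, and write $\theta$ for $\theta_K$.
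For a valuation $h$, put $B(h)=\{b\in\A\cup\E\cup\G\mid h\models\theta(b)\}$.
By Lemma~\ref{lem:subst}, if $\varphi$ has no atoms from $\Hd$, then
\[
  \tup{h,t}\models\theta(\varphi)\quad\text{iff}\quad\tup{B(h),B(t)}\models\varphi .
\]
If $\tup{h,t}$ satisfies the axioms $\tau(s)\vee\tau(\bar s)$, then $h$ is defined on $\vars(\E)$.
Moreover $B(h)\cap\E=B(t)\cap\E$, because $t$ cannot satisfy both $\tau(s)$ and $\tau(\bar s)$.

For a set $X'$ with witness $v$, let $[X',v]=v\cup\{p_b\mapsto\true\mid b\in X'\cap(\A\cup K)\}$.
This valuation satisfies the axioms, and it satisfies $\theta(b)$ for all $b\in X'$.
We claim that
\begin{equation}\label{eq:B}
  B([X',v])=X'\setminus\Hd .
\end{equation}
Let $b\in B([X',v])$.
If $b\in\A\cup K$, then $p_b$ is defined, so $b\in X'$.
If $b\in\E$, then $v\not\models\tau(\bar b)$, so $b\in X'$.
Finally, suppose that $b\in\G\setminus K$ and $b\notin X'$.
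From $v\models\tau(b)$ we get $\vars(b)\subseteq\dom(v)=\vars(\E\cup X')$.
So $v$ is also a witness of $(X'\cap\T)\cup\{b\}$.
This set is then certified and shows that $b$ is shadowed, a contradiction.
This proves \eqref{eq:B}.

Now let $(X',v)$ be an answer of $P$.
By Lemma~\ref{lem:base}, $X'=X\cup\der(X)$ for a base $X$.
Put $t=[X',v]$.
Then $B(t)=X$ by \eqref{eq:B}, and $t\models\tau(s)$ for $s\in\der(X)$, so $t\models\tau_K(P)$.
Suppose that $\tup{h,t}\models\tau_K(P)$.
Then $X\cap\E\subseteq B(h)$ and $\tup{B(h),X}\models P^-$, so $B(h)=X$.
The head rules now give $h\models\tau(s)$ for $s\in\der(X)$.
Thus $h$ satisfies $\theta(b)$ for all $b\in X'$ and is defined on $\vars(\E)$, whence $h=t$.
So $t$ is an equilibrium model.
Its visible part is the answer set of $(X',v)$, and the set \eqref{eq:decode} is $X'$.
In particular, $(X',v)\mapsto[X',v]$ is injective on answers.

Conversely, let $t$ be an equilibrium model of $\tau_K(P)$, and put $X=B(t)$.
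Then $X\models P^-$.
Also, $t$ satisfies $\theta(b)$ for $b\in X\cup\der(X)$ and $\tau(\bar s)$ for $s\in\E\setminus X$.
Take any $Y$ with $X\cap\E\subseteq Y\subseteq X$ and $\tup{Y,X}\models P^-$.
The restriction $v_Y$ of $t$ to $\vars(\E\cup Y\cup\der(X))$ is a witness of $Y\cup\der(X)$, and $h=[Y\cup\der(X),v_Y]$ is contained in $t$.
By \eqref{eq:B}, $B(h)=Y$, so $\tup{h,t}$ satisfies the translation of $P^-$.
It also satisfies the axioms, and it satisfies the translated head rules because $h\models\tau(s)$ for all $s\in\der(X)$.
Hence $h=t$, and so $Y=B(h)=X$.
This shows that $X$ is a base and that $t=[X\cup\der(X),v_X]$.
By adequacy and Lemma~\ref{lem:base}, $(X\cup\der(X),v_X)$ is an answer.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:se}]
If the two translations have the same models, then so do $\tau_K(P\cup R)$ and $\tau_K(Q\cup R)$, and Theorem~\ref{thm:linear} gives strong equivalence.

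Otherwise, we may assume that some $\tup{h,t}$ satisfies $\tau_K(P)$ but not $\tau_K(Q)$.
Put $Y=B(h)$ and $X=B(t)$, as in the previous proof.
Then $\tup{Y,X}$ satisfies $P$ but not $Q$, and $X\cap\E\subseteq Y$.
The restriction of $t$ to $\vars(\E\cup X)$ is a witness of $X$, so $X$ is certified.
Let $R_0=\{\neg\neg b\mid b\in X\}\cup\{\neg b\mid b\notin X\}$.
No set other than $X$ satisfies $R_0$.

If $X\not\models Q$, put $R=R_0\cup X$.
Then $X$ is a $\tup{\AT,\E}$-stable model of $P\cup R$, while $Q\cup R$ has none.
If $X\models Q$, then $Y\subsetneq X$, and we put $R=R_0\cup Y\cup\{b\to b'\mid b,b'\in X\setminus Y\}$.
The only models of $R$ are $\tup{Y,X}$ and $\tup{X,X}$.
Hence $X$ is a $\tup{\AT,\E}$-stable model of $Q\cup R$, while $P\cup R$ has none.
In both cases exactly one of the two programs has an answer set.
\end{proof}

\subsection{Proof of the Main Theorem}

We prove the lower bound first, and then the two propositions that give the upper bound.

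\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\mu$ be the translation, let $W\subseteq\T$ be certified, and let $v$ be a witness of $W$.
For a cover $Z$ of $W$, let $P_Z$ consist of the facts $Z\cup(W\cap\Hd)$ and, according to the kind of rule,
\[
  \text{(a)}\ \{\bot\leftarrow s\mid s\in(W\cap\G)\setminus Z\},\qquad
  \text{(b)}\ \{\bot\leftarrow\neg s\mid s\in Z\},\qquad
  \text{(c)}\ \{a\vee\textstyle\bigvee((W\cap\G)\setminus Z)\}.
\]
Since $Z$ is a cover, $v$ is a witness of $Z\cup(W\setminus\G)$.
This set, with $a$ added in case~(c), is therefore a $\tup{\AT,\E}$-stable model of $P_Z$.
So all programs $P_Z$ share the answer set $u$, where $u=v$ in cases (a) and (b), and $u=v\cup\{p_a\mapsto\true\}$ in case~(c).
Choose an equilibrium model $t_Z$ of $\mu(P_Z)$ with visible part $u$.
Only $2^k$ valuations are available, so it suffices to show that the $t_Z$ are pairwise different.

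Suppose that $t_Z=t_{Z'}=t$ with, say, $s\in Z'\setminus Z$.
Let $r$ be the fact $s$ in cases (a) and (c), and the rule $\bot\leftarrow\neg s$ in case~(b).
As $r\in P_{Z'}$, we have $t\models\mu_r$.
An equilibrium model remains one when we add formulas that it satisfies.
So $t$ is an equilibrium model of $\mu(P_Z)\cup\mu_r=\mu(P_Z\cup\{r\})$, and $u$ is an answer set of $P_Z\cup\{r\}$.

In case~(a), this program contains both $s$ and $\bot\leftarrow s$.
In case~(b), it requires the founded atom $s$, which occurs in no head.
In case~(c), the fact $s$ satisfies the only rule that mentions $a$, so no stable model contains $a$.
Each case is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flags}]
Let $\mu$ be the translation of the scheme, and let $P$ be a $\G$-program.
Whether $\tup{h,t}\models\chi_\omega$ holds does not depend on $h$.
For $\omega=(W,Z)$, it holds iff
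\begin{itemize}
\item the restriction of $t$ to the theory variables is a witness of $W$ that satisfies $\tau(s)$ for no $s\in\T\setminus W$, and
\item the restriction of $t$ to the auxiliary variables is $c_\omega$.
\end{itemize}
The first condition determines $W$, and the second then determines $Z$.
So $t$ satisfies $\chi_\omega$ for at most one cell, and if there is none, then $t$ violates \eqref{eq:axiom}.

\emph{Step 1: the interpretations below $t$.}
Fix $t$ with $t\models\chi_\omega$, where $\omega=(W,Z)$, and drop the subscript $\omega$.
Let $v$ be the restriction of $t$ to the theory variables, and put
\[
  X=\{a\in\A\mid t\models p_a\}\cup(W\cap\E)\cup Z .
\]
Extend $f$ by $f(a)=p_a$ for $a\in X\cap\A$.
Then $f$ is injective on $X\setminus\E$, and $\dom(t)$ is the disjoint union of $L$, $f(X\setminus\E)$ and $U$.
An interpretation $\tup{h,t}$ satisfies \eqref{eq:axiom} iff $L\subseteq\dom(h)$.
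These valuations $h$ correspond bijectively to the pairs $(Y,U')$ with $X\cap\E\subseteq Y\subseteq X$ and $U'\subseteq U$, by way of
\[
  \dom(h)=L\cup f(Y\setminus\E)\cup U' .
\]
The valuation $t$ itself corresponds to $(X,U)$.
If $h$ corresponds to $(Y,U')$, the definition of $\theta$ gives
\begin{align*}
  \tup{h,t}\models\theta(b)&\quad\text{iff}\quad b\in Y&&\text{for } b\notin\Hd,\\
  \tup{h,t}\models\theta(s)&\quad\text{iff}\quad s\in W\text{ and }\vars(s)\cap U\subseteq U'&&\text{for } s\in\Hd.
\end{align*}
By Lemma~\ref{lem:subst}, $\tup{h,t}\models\theta(\varphi)$ iff $\tup{Y,X}\models\varphi$, for all $\varphi$ without atoms from $\Hd$.

\emph{Step 2: when $t$ is an equilibrium model.}
By Step~1, $t\models\mu(P)$ iff $X\models P^-$ and $\der(X)\subseteq W$.
Assume that this is the case.
A pair $(Y,U)$ satisfies all translated head rules, by persistence, so it gives a model of $\mu(P)$ iff $\tup{Y,X}\models P^-$.
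A pair $(X,U')$ gives a model iff $\vars(\der(X))\cap U\subseteq U'$.
Therefore, if $t$ is an equilibrium model, then $X$ is a base and $U\subseteq\vars(\der(X))$.
Conversely, under these two conditions, any pair $(Y,U')$ that gives a model has $Y=X$ by the first, and then $U'=U$ by the second.

Now $\der(X)\subseteq W$ says that $v\models\tau(s)$ for all $s\in\der(X)$.
Given this, $U\subseteq\vars(\der(X))$ says that $\dom(v)=\vars(\E\cup X\cup\der(X))$.
Together they say that $v$ is a witness of $X\cup\der(X)$.
By adequacy and Lemma~\ref{lem:base}, we conclude that $t$ is an equilibrium model of $\mu(P)$ iff $(X\cup\der(X),v)$ is an answer of $P$.
In that case, the visible part of $t$ is the answer set of this answer.

\emph{Step 3: bijectivity.}
Let $(X',v)$ be any answer of $P$.
Put $W=\{s\in\T\mid v\models\tau(s)\}$ and $Z=X'\cap\G$.
Then $X'\cap\T\subseteq W$, $W\cap\E=X'\cap\E$ and $\vars(\E\cup W)=\dom(v)$.
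So $v$ is a witness of $W$, and $W$ is certified.
Since $X'\cap\Hd\subseteq W\cap\Hd$ and $\dom(v)=\vars(\E\cup X')$, the set $Z$ is a cover of $W$.
Let
\[
  t=v\cup c_{(W,Z)}\cup\{p_a\mapsto\true\mid a\in X'\cap\A\}.
\]
This valuation satisfies $\chi_{(W,Z)}$, and its set $X$ from Step~1 is $X'\setminus\Hd$.
By Lemma~\ref{lem:base}, $X'=X\cup\der(X)$, so $t$ is an equilibrium model that Step~2 maps to $(X',v)$.
It is the only one, because $(X',v)$ determines $W$, $Z$ and thereby all of $t$.
\end{proof}

We use the converse of Kraft's inequality \citep{kraft49} in the following form.
If $\ell_1,\dots,\ell_n\in\mathbb N$ satisfy $\sum_i2^{-\ell_i}\le1$, then there are binary words $u_1,\dots,u_n$ of these lengths such that $u_i$ is not a prefix of $u_j$ for $i\neq j$.

\begin{proof}[Proof of Proposition~\ref{prop:kraft}]
Fix a well-order $<$ on $\G$ and a certified set $W\subseteq\T$.
Put
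\[
  N=\vars(W\cap\G)\setminus\vars(\E\cup(W\cap\Hd)).
\]
A set $Z\subseteq W\cap\G$ is a cover iff $N\subseteq\vars(Z)$.
For a cover $Z$ and $x\in N$, let $\first_Z(x)$ be the least $s\in Z$ with $x\in\vars(s)$.
The \emph{core} of $Z$ is $C=\{\first_Z(x)\mid x\in N\}$.
It is again a cover, and $\first_C=\first_Z$.
For a core $C$, let
\[
  R(C)=\{s\in(W\cap\G)\setminus C\mid\first_C(x)<s\text{ for all }x\in\vars(s)\cap N\}.
\]

We claim that the covers with core $C$ are exactly the sets $C\cup R'$ with $R'\subseteq R(C)$.
Let $Z$ have core $C$, and let $s\in Z\setminus C$ and $x\in\vars(s)\cap N$.
Then $\first_C(x)=\first_Z(x)\le s$, and equality is impossible because $s\notin C$.
So $s\in R(C)$.
Conversely, adding atoms from $R(C)$ to $C$ does not change the function $\first$, and hence does not change the core.

Since $W$ has at most $2^k$ covers, there are finitely many cores, every $R(C)$ is finite, and
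\[
  \sum_C2^{|R(C)|}\le2^k .
\]
By Kraft's inequality, there are binary words $u_C$ of length $k-|R(C)|$, none of which is a prefix of another.
Encode the cover $Z=C\cup R'$ by the word $u_C$ followed by the characteristic vector of $R'$ in $R(C)$.
This code has length $k$, and different covers have different codes.
Let $q_1,\dots,q_k$ be the auxiliary variables.
Let $c_{(W,Z)}$ assign $\true$ to $q_i$ if the $i$th bit of the code is $1$, and leave $q_i$ undefined otherwise.

It remains to choose the flags.
For $s\in C$, let $f_{(W,Z)}(s)$ be some $x\in N$ with $\first_C(x)=s$.
These variables belong to $\vars(Z)$ and are different for different $s$.
For $s\in R'$, let $f_{(W,Z)}(s)$ be the variable $q_i$ at the position of $s$ in the characteristic vector.
These variables are also pairwise different, and they belong to $\dom(c_{(W,Z)})$ because their bits are~$1$.
So $f_{(W,Z)}$ is an injection into $\vars(\E\cup Z)\cup\dom(c_{(W,Z)})$, as required.
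\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement~1 implies~2 by Propositions~\ref{prop:flags} and~\ref{prop:kraft}.
Statement~2 implies~3, since direct translations are modular and faithful ones are correct.
Statement~3 implies~1 by Proposition~\ref{prop:lower}(a).
If there are finitely many theory atoms and theory variables, then there are finitely many cells, and all formulas defined in Section~\ref{sec:optimal} are finite.

For $k=0$, by Theorem~\ref{thm:linear} it suffices to show that $m\le1$ iff no atom is shadowed.
The set $W\cap\G$ is always a cover of $W$.
If $s$ is shadowed by way of $W$, then $(W\cap\G)\setminus\{s\}$ is a second one.
Conversely, if $Z\ne W\cap\G$ is a cover, then every $s\in(W\cap\G)\setminus Z$ is shadowed by way of $W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}

Note that removing founded atoms from a certified set leaves it certified.

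\begin{proof}[Proof of Theorem~\ref{thm:many}]
\emph{Upper bound.}
Take $k^*\ge 1$ auxiliary variables with range $2^\G$.
For a cell $\omega=(W,Z)$, let $c_\omega$ assign the value $Z$ to all of them.
The set $(W\cap\E)\cup Z$ is certified, so $|Z|\le|\vars(\E\cup Z)|+k^*$, and an injection $f_\omega$ exists.
This is a flag scheme, and Proposition~\ref{prop:flags} applies.

\emph{Lower bound.}
Let $\mu$ be modular, with $k$ auxiliary variables, and correct for all disjunctive $\G$-programs.
Since $m>1$, Proposition~\ref{prop:lower} gives $k\ge1$.
Let $W\subseteq\T$ be certified and put $Z=W\cap\G$.
We have to show that $|Z|\le|\vars(\E\cup Z)|+k$.
We may assume that $W\cap\Hd=\emptyset$ and that $\vars(\E\cup Z)$ is finite.
For $Y\subsetneq Z$, let $r_Y$ be the rule $\bigwedge Y\to\bigvee(Z\setminus Y)$, and put
\[
  P=\{\bot\leftarrow\neg s\mid s\in Z\}\cup\{r_Y\mid Y\subsetneq Z\}.
\]
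If $X\supseteq Z$ and $X'\subseteq X$, then $\tup{X',X}$ violates $r_Y$ iff $X'\cap Z=Y$.
Hence $W$ is a $\tup{\AT,\E}$-stable model of $P$.
On the other hand, $P\setminus\{r_Y\}$ has no $\tup{\AT,\E}$-stable model.
Indeed, a candidate $X$ must contain $Z$, and then $(X\setminus Z)\cup Y$ refutes its minimality.

Let $t$ be an equilibrium model of $\mu(P)$ whose visible part is a witness of $W$.
Then $|\dom(t)|\le|\vars(\E\cup Z)|+k$.
For each $Y\subsetneq Z$, the valuation $t$ satisfies $\mu(P\setminus\{r_Y\})$ but is not an equilibrium model of it.
So there is $h_Y\subsetneq t$ with $\tup{h_Y,t}\models\mu(P\setminus\{r_Y\})$.
As $t$ is an equilibrium model of $\mu(P)$, the interpretation $\tup{h_Y,t}$ violates $\mu_{r_Y}$.
It satisfies $\mu_{r_{Y'}}$ for all $Y'\ne Y$, so the $h_Y$ are pairwise different.
Therefore $2^{|Z|}-1\le2^{|\dom(t)|}-1$, which gives the desired inequality.
\end{proof}

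\subsection{Proofs of Propositions~\ref{prop:hyper} and~\ref{prop:dense}}

\begin{proof}[Proof of Proposition~\ref{prop:hyper}]
Identify each edge $e$ with $s_e$.
The set $\G$ is certified, thanks to the zero assignment, and its covers are the edge covers.
Now let $W$ be any certified set and $Z$ one of its covers.
We show that $Z\cup(\G\setminus W)$ is an edge cover.
Let $x$ be a vertex, and let $e$ be an edge that contains it.
If $s_e\notin W$, we are done.
Otherwise $x\in\vars(W)$, so $x\in\vars(Z)$ or $x\in\vars(\widehat{s_{e'}})=e'$ for some $\widehat{s_{e'}}\in W$.
In the latter case $s_{e'}\in\G\setminus W$, by consistency.
As the map $Z\mapsto Z\cup(\G\setminus W)$ is injective, $W$ has at most as many covers as~$\G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Let $M$ be the largest absolute value of a constant $c$ in $\G$.
Order the $\nu$ variables uniformly at random, and give the $i$th one the value $iM$.
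An atom $x-y\le c$ of $\G$ holds whenever $x$ precedes $y$, which happens with probability $1/2$.
So some total assignment satisfies at least $n/2$ atoms of $\G$.
Let $W$ be the set of all theory atoms that it satisfies.
Every assignment satisfies each difference constraint or its complement, so $W$ has a witness and is certified.
Choose at most $\nu$ atoms of $W\cap\G$ that together contain all variables of $W\cap\G$.
Every subset of $W\cap\G$ that includes them is a cover of $W$.
Hence $m\ge2^{n/2-\nu}$, and Theorem~\ref{thm:main} gives $k\ge n/2-\nu$.
\end{proof}

\end{document}
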